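\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\G{\mathcal{G}}
\def\D{\mathcal{D}}
\def\CC{\mathcal{C}}
\def\BB{\mathfrak{B}}
\def\dd{\mathsf{d}}
\def\by{\mathbf{y}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\bW{\mathbf{W}}
\def\bA{\mathbf{A}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Smooth fit along the noise: verification and error bounds for optimal stopping of conditional McKean-Vlasov jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

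\begin{abstract}
The verification theorem of Agram and \O ksendal for conditional McKean-Vlasov jump diffusions requires a $C^1$ candidate with locally bounded second derivatives, and a Lipschitz free boundary on which the process spends no time. We remove all hypotheses on the free boundary. We assume Lipschitz coefficients, a locally Lipschitz candidate and profit rate, and a reward that agrees on the stopping set with a regular minorant of the candidate.\\
If the noise coefficients are bounded and the diffusion coefficient is $C^{1,1}$, differentiability can be replaced by finitely many one-dimensional conditions. These are smooth fit along the flow of each Brownian motion and along the directions in which the jumps have infinite variation. For jumps of finite variation the conditions are also necessary.\\
The criterion is stable. For bounded coefficients, Lipschitz data, a finite horizon and a finite jump intensity, an error $\kappa$ in the smooth fit costs at most $C_\lambda\kappa^\lambda$ for every $\lambda<1/3$, whatever the shape of the stopping set. No exponent above $1/2$ is possible.
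\end{abstract}

\section{Introduction}
Let $B=(B_1,\dots,B_m)$ be a Brownian motion, $\widetilde N$ a compensated Poisson random measure and $Z$ a square integrable random variable, all independent. Consider the equation
\begin{align}
X(t)&=Z+\int_0^t\alpha(s+r,X(r),\mu_r)dr+\sum_{i=1}^m\int_0^t\beta_i(s+r,X(r),\mu_r)dB_i(r)\nonumber\\
&\quad+\int_0^t\!\!\int\gamma(s+r,X(r^-),\mu_r,\zeta)\widetilde N(dr,d\zeta),\label{MV}
\end{align}
where $\mu_t$ is the conditional law of $X(t)$ given the common noise $B_1,\dots,B_{m_0}$. The triple $Y_t=(s+t,X(t),\mu_t)$ is a Markov process on an infinite-dimensional space. A profit rate $f$ and a reward $g$ lead to the following problem.

\begin{problem}
Compute $\Phi(y)=\sup_\tau\EE^y[\int_0^\tau f(Y_t)dt+g(Y_\tau)]$ and find a maximising stopping time.
\end{problem}

Agram and \O ksendal \cite[Theorem 3.2]{AO} treat the case $m_0=1$. Their theorem identifies $\Phi$ with a solution $\phi$ of the variational inequalities. It assumes that $\phi$ is $C^1$, that the boundary of $\D=\{\phi>g\}$ is a Lipschitz surface, that $Y$ spends no time on $\partial\D$, and that the second derivatives of $\phi$ are locally bounded near $\partial\D$. These assumptions are hard to check on a space of measures. They can also fail, because $\mu_t$ diffuses in at most $m_0$ directions and $\Phi$ may have corners in the others (see Section 4.1).

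We improve that theorem in three ways.\\
(i) The set $\partial\D$ is arbitrary, and no bound on second derivatives is required. If $\beta,\gamma$ are bounded and $\beta$ is $C^{1,1}$, smooth fit is needed only along finitely many curves through each point of the stopping set. There is one curve for each Brownian motion, and one for each coordinate direction of a subspace carrying the infinite variation of the jumps. The corresponding vector fields may be degenerate and need not commute. For merely Lipschitz coefficients, smooth fit in $(x,\mu)$ suffices (Theorem \ref{main}).\\
(ii) The conditions along the Brownian curves are necessary. In the setting of (i), with jumps of finite variation and a finite horizon, this characterises $\Phi$ when $g$ is regular and the data are Lipschitz (Corollary \ref{cor}).\\
(iii) Smooth fit need not be exact. For bounded coefficients, Lipschitz data, a finite horizon and a finite jump intensity, a defect $\kappa$ gives $\Phi\le\phi+C_\lambda\kappa^\lambda$ for all $\lambda<1/3$, with a constant independent of $\D$ (Theorem \ref{error}). Such a bound is false for $\lambda>1/2$. We do not know the best exponent.

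In exchange we assume more regularity of the data than \cite{AO}. The coefficients are Lipschitz, also in time, and $f,\phi$ are locally Lipschitz. On the stopping set, $g$ must agree with a minorant of $\phi$ in the domain of the generator. Some condition of the last kind is unavoidable, as we explain after Theorem \ref{main}.

Verification by smooth fit in several dimensions is developed in Brekke and \O ksendal \cite{BO} and, with jumps, in \O ksendal and Sulem \cite{OS}. Cai and De Angelis \cite{CDA} allow unbounded second derivatives. They work in finite dimensions with a $C^1$ function and a monotone boundary on which the process spends no time. Necessary and sufficient free boundary conditions for one-dimensional diffusions are given in \cite{BRU}. Bolli and Ferrari \cite{BF} prove smooth fit for value functions in Hilbert spaces under a smoothing assumption.

For McKean-Vlasov dynamics without common noise, Cosso and Perelli \cite{CP} show that the value function is a viscosity solution. A comparison principle with common noise is proved in \cite{BEHZ}. To apply such results to a candidate, one must still establish the viscosity inequality on $\partial\D$, which is the difficulty addressed here. The papers \cite{TTZ,TT} study a different problem, in which stopping changes the law.

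The closest analytic results are the theorems of Rad\'o type of Kr\'al \cite{Kr}, Juutinen and Lindqvist \cite{JL} and Takimoto \cite{Ta}. They state that a level set is removable for $C^1$ solutions of local equations in finite dimensions, and we take this point of view from them. Our proof also uses Lions' lifting \cite{CD}, the doubling of variables \cite{CIL} and the variational principle of Borwein and Preiss \cite{BP}. We displace one of the doubled variables along the noise, in the spirit of Krylov's shaking of coefficients \cite{Ky} and Bony's propagation along vector fields \cite{Bo}. We then undo the noise by flows, as Doss \cite{Do} and Sussmann \cite{Su} do. Together these steps compare two different realisations of $Y$. They show that, from a point where the candidate is most in error, the process leaves the stopping set and stays out of it for a while.

The paper is arranged as follows. Section 2 introduces the state process and its noise flows. Section 3 contains the verification theorem, its converse and the error bound. Section 4 solves a quitting problem whose value function is not $C^1$, and gives the lower bound for the error. Two estimates on the flows are proved in the Appendix.

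\section{The conditional McKean-Vlasov jump diffusion and its noise flows}
Let $N$ have intensity $dt\,\nu(d\zeta)$, with $\nu$ a $\sigma$-finite measure. Several Poisson measures can be merged into one. Let $\mathbb F$ be the augmented filtration of $(B,N)$. The state space is $E=\RR\times\RR^d\times\mathcal P_2(\RR^d)$, with points $y=(s,x,\mu)$ and metric
\[
\dd(y,y')^2=|s-s'|^2+|x-x'|^2+W_2(\mu,\mu')^2 .
\]
We write $\|y\|$ for the distance to $(0,0,\delta_0)$, and $y+z=(s,x+z,\mu)$ for $z\in\RR^d$. The first assumption below is always in force. The second is used only where stated.

\begin{description}
\item[(A1)] The functions $\alpha,\beta_i:E\to\RR^d$ are Lipschitz. For some strictly positive $\rho\in L^2(\nu)$,
\[
|\gamma(y,\zeta)|\le\rho(\zeta)(1+\|y\|),\qquad|\gamma(y,\zeta)-\gamma(y',\zeta)|\le\rho(\zeta)\dd(y,y').
\]
\item[(A2)] The $\beta_i$ are bounded and $|\gamma|\le\rho$. The $\beta_i$ have measurable derivatives in $x$ and, in Lions' sense, in $\mu$. For $\xi$ with law $\mu$, $\eta\in L^2$ and $z\in\RR^d$,
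\begin{equation}\label{taylor}
\big|\beta_i(s,x+z,\mathcal L(\xi+\eta))-\beta_i(y)-\partial_x\beta_i(y)z-\EE[\partial_\mu\beta_i(y)(\xi)\eta]\big|\le C(|z|^2+\EE|\eta|^2).
\end{equation}
\end{description}
Under (A2) we fix a subspace $L\subset\RR^d$ such that the component of $\gamma(y,\zeta)$ orthogonal to $L$ is bounded by some $\rho_1\in L^1(\nu)$. One may always take $L=\RR^d$. We say that the jumps have \emph{finite variation} if one may take $L=\{0\}$. This holds if $\nu$ is finite.

Given $y=(s,x,\mu)$, let $\mu_t$ be the conditional law in \eqref{MV} when $Z$ has law $\mu$. Let $X$ solve \eqref{MV} with this $\mu_t$ and with $x$ in place of $Z$. Then $Y$ is a c\`adl\`ag, quasi-left-continuous strong Markov process, and only its second component jumps. For an open set $O$ put $\tau_O=\inf\{t\ge0:Y_t\notin O\}$.

\begin{definition}
Let $\CC$ be the set of $w:E\to\RR$ such that, for every $R$,
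\[
|w(y)-w(y')|\le C_R(1+\|y\|+\|y'\|)\dd(y,y')\quad\text{when }|s|,|s'|\le R.
\]
For $w,h\in\CC$ we write $\G w+h\le0$ in $O$ if
\[
w(Y_{t\wedge\tau_O})+\int_0^{t\wedge\tau_O}h(Y_r)dr
\]
is a supermartingale for every starting point in $O$. If it is a martingale we write $\G w+h=0$, or $\G w=-h$, in $O$.
\end{definition}
This process is dominated by an integrable variable on bounded time intervals. When $w$ is smooth enough for Dynkin's formula to hold in $O$ (see \cite{CD,GZ}), the relation follows from the pointwise inequality for the generator of $Y$.

We use the following standard fact of optimal stopping \cite{EK}.
\begin{description}
\item[(OS)] Let $w,h$ be Lipschitz and $v(y)=\sup_{\tau\le T-s}\EE^y[w(Y_\tau)+\int_0^\tau h(Y_r)dr]$ for $s\le T$. Then $v$ is continuous. The process $v(Y_t)+\int_0^th(Y_r)dr$ is a supermartingale, and it is a martingale up to the first time at which $v(Y)=w(Y)$.
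\end{description}

Next we lift $Y$ to a Hilbert space. Let $\widetilde\Omega$ be a product of uncountably many copies of $[0,1]$ with Lebesgue measure, with expectation $\widetilde\EE$. Put
\[
H=\RR\times\RR^d\times L^2(\widetilde\Omega;\RR^d).
\]
A point $\by=(s,x,\xi)\in H$ has the image $y=(s,x,\mathcal L(\xi))\in E$, and $\dd(y,y')\le\|\by-\by'\|$. We identify $z\in\RR^d$ with $(0,z,0)$.

Each computation below starts from finitely many points of $H$. They are measurable with respect to a $\sigma$-field $\mathcal A$ generated by countably many coordinates. Let $H_0$ be the subspace of $\mathcal A$-measurable elements and $\Pi$ the orthogonal projection onto it. On unused coordinates construct copies of $B_{m_0+1},\dots,B_m$ and $N$. Solve \eqref{MV} on $\Omega\times\widetilde\Omega$, starting from $\xi$ and driven by the common noise and these copies. The solution $\xi_r(\omega,\cdot)$ has law $\mu_r(\omega)$. Hence $\bY_r=(s+r,X(r),\xi_r)$ is an $H$-valued process on $\Omega$ with image $Y_r$, and
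\begin{equation}\label{lift}
\bY_r=\by+\int_0^rA(\bY_q)dq+\sum_{i=1}^m\int_0^rV_i(\bY_q)dB_i(q)+J_r+I_r .
\end{equation}
Here
\[
A(\by)=(1,\alpha(y),\alpha(s,\xi,\mu)),\qquad V_i(\by)=(0,\beta_i(y),\mathbf 1_{i\le m_0}\beta_i(s,\xi,\mu))
\]
are Lipschitz vector fields on $H$. The term $J$ is the compensated jump integral of $X$, and $I$ collects the integrals against the copies.

The copies are independent of $\omega$ and $\mathcal A$. So $\Pi I_r=0$, and It\^o's isometry holds for $I$ conditionally on $\omega$ and $\mathcal A$. In particular $\|I_r\|^2\le Cr$ as long as $\bY$ stays in a bounded set. Under (A2), $\widetilde\EE[|I_r|^2\mid\mathcal A]\le Cr$ for all $r$.

Let $\BB$ be a ball of $E$. If (A2) holds and $\alpha$ is bounded, we also allow $\BB=E$. A star will denote a running supremum. For starting points within distance $1$ of $\BB$, solutions driven by the same noises and $r\le1$, the inequalities of Doob and Gronwall give
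\begin{equation}\label{basic}
\EE\|\bY-\by\|_r^{*2}\le Cr,\qquad\EE\|(\bY-\by)-(\bY'-\by')\|_r^{*2}\le Cr\|\by-\by'\|^2 .
\end{equation}

\begin{definition}
The \emph{noise flows} $\Theta^i_\ell$, $\ell\in\RR$, are the flows of the fields $V_i$. Under (A2) we add constant fields $V_{m+1},\dots,V_{m+l}$ forming an orthonormal basis of $L$.
\end{definition}
These flows act on $E$ and leave $s$ fixed. For $i\le m_0$ the flow solves $\dot x=\beta_i(s,x,\mu)$, $\dot\mu=-\mathrm{div}(\beta_i\mu)$. For $i>m_0$ it moves only $x$.

Finally we separate the large jumps. Let $\theta>0$; we also allow $\theta=0$ if $\nu$ is finite. Let $\vartheta$ be the first time of a point of $N$ with $\rho(\zeta)>\theta$. Let $\bY^\theta$ be the process obtained by deleting such points from the equation for $X$, while keeping their compensator and the same $\xi_r$. It is independent of the deleted points and equals $\bY$ before $\vartheta$. It satisfies \eqref{lift} with a Lipschitz drift $A^\theta$ and with the compensated integral $J^\theta$ of the remaining jumps.

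\section{Necessary and sufficient variational inequalities for optimal stopping}
Let $S\subset E$ be open, and let $\mathcal T$ be the set of stopping times $\tau\le\tau_S$. Let $f\in\CC$ and let $g$ be continuous. As in \cite{AO}, we assume for each $y\in S$ that $\EE^y\int_0^{\tau_S}f^-(Y_t)dt<\infty$ and that $\{g^-(Y_\tau):\tau\in\mathcal T\text{ bounded}\}$ is uniformly integrable. Put
\[
\mathcal J^\tau(y)=\EE^y\Big[\int_0^\tau f(Y_t)dt+g(Y_\tau)\mathbf 1_{\tau<\infty}\Big].
\]
\begin{problem}
Find $\Phi(y)=\sup_{\tau\in\mathcal T}\mathcal J^\tau(y)$ and $\tau^*\in\mathcal T$ with $\mathcal J^{\tau^*}(y)=\Phi(y)$.
\end{problem}

\begin{theorem}[Verification by smooth fit along the noise]\label{main}
Assume (A1). Let $\phi\in\CC$, $\D=\{y\in S:\phi(y)>g(y)\}$ and $K=S\setminus\D$. Suppose there is $\chi\in\CC$ with $\chi\le\phi$ on $E$ and $\chi=g$ on $K$, such that $\G\chi$ exists in $S$ and belongs to $\CC$. Put
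\[
u=\phi-\chi,\qquad h=\G\chi+f .
\]
\begin{itemize}
\item[(A)] Suppose that
\begin{description}
\item[{\rm(i)}] $\phi\ge g$ on $E$, $\phi=g$ outside $S$, and $\phi(Y_t)\to0$ a.s.\ on $\{\tau_S=\infty\}$;
\item[{\rm(ii)}] $\G\phi+f\le0$ in $\D$;
\item[{\rm(iii)}] $h(y)+\int u(y+\gamma(y,\zeta))\nu(d\zeta)\le0$ for all $y\in K$;
\item[{\rm(iv)}] one of the following holds:

{\rm(a)} (A2) is satisfied, and for all $y\in K$, all $i\le m+l$ and both signs,
\begin{equation}\label{fit}
\liminf_{\ell\downarrow0}\ \ell^{-1}u(\Theta^i_{\pm\ell}y)=0;
\end{equation}
{\rm(b)} $u(s,x',\mu')=o(|x'-x|+W_2(\mu',\mu))$ at every $(s,x,\mu)\in K$.
\end{description}
Then $\G\phi+f\le0$ in all of $S$, and $\phi\ge\Phi$.
\item[(B)] Suppose also that
\begin{description}
\item[{\rm(v)}] $\G\phi+f=0$ in $\D$;
\item[{\rm(vi)}] $\{\phi(Y_{\tau_\D\wedge n})\}_{n\ge1}$ is uniformly integrable for each $y\in S$.
\end{description}
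Then $\phi=\Phi$ and $\tau_\D$ is optimal.
\item[(C)] Conversely, suppose only that $\phi\ge g$ and $\G\phi+f\le0$ in $S$. Then (ii) and (iii) hold, and $u(\Theta^i_\ell y)=o(|\ell|)$ for $y\in K$ and $i\le m$. If (A2) holds and $L\subset\mathrm{span}\{\beta_i(y):i>m_0\}$ for all $y\in K$, then (iv)(a) holds. The condition on $L$ is void when $L=\{0\}$.
\end{itemize}
\end{theorem}

If $g,\G g\in\CC$, one takes $\chi=g$. In the interior of $K$, condition (iii) is the usual inequality $\G\phi+f\le0$; here it is imposed on the boundary too. Condition (iv)(b) is automatic if $\phi$ and $\chi$ are differentiable in $(x,\mu)$ in Lions' sense, since $u$ is minimal on $K$.

The proof of (A) is carried out on bounded subsets of $S$. So in (iv)(a) it is enough that, on each set $\{|s|+W_2(\mu,\delta_0)\le R\}$, the coefficients agree with ones satisfying (A1) and (A2). This allows coefficients proportional to the conditional mean, as in the selling problem of \cite{AO}.

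The function $\chi$ cannot simply be dispensed with. Let $X$ be a one-dimensional Brownian motion killed outside $(-1,2)$, and let $f=0$. Let $\phi'$ be the Cantor function, and let $\phi-g$ be the squared distance to the union of the Cantor set and $\{-1,2\}$. Then $\phi$ is harmonic in $\D$, smooth fit holds and $K$ has no interior. Yet by convexity, stopping on leaving $(0,1)$ pays more than $\phi(1/2)$.

\begin{corollary}\label{cor}
Assume (A1) and (A2), with $L\subset\mathrm{span}\{\beta_i(y):i>m_0\}$ for all $y$; for instance, let the jumps have finite variation. Let $S=\{s<T\}$, let $g,\G g\in\CC$, and let $\G g+f$ be Lipschitz. Then $\Phi$ is the unique $\phi\in\CC$ that satisfies (i), (iii), (iv)(a) and (v) with $\chi=g$.
\end{corollary}

\begin{theorem}[Error bound]\label{error}
Assume (A1) and (A2), with $\alpha$ bounded, $\nu$ finite and $L=\{0\}$. Let $S=\{s<T\}$. In the setting of Theorem \ref{main}, let $u$ be Lipschitz and $h$ bounded and Lipschitz. Assume (i)--(iii), and suppose that the lower limits in \eqref{fit} are at most $\kappa\in[0,1]$. Then for every $\lambda\in(0,1/3)$,
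\[
\Phi(y)\le\phi(y)+C_\lambda(1+T-s)\kappa^\lambda,\qquad y\in S .
\]
The constant depends only on $\lambda$, the coefficients, $\nu$, $\sup|h|$ and upper bounds for the Lipschitz constants of $u$ and $h$. If (v) holds, then $\phi=\mathcal J^{\tau_\D}$, so $\tau_\D$ is optimal up to the same error.
\end{theorem}

Both theorems follow from one lemma, for which we need some notation. In case (a) let $\mathcal V=\{\pm V_1,\dots,\pm V_{m+l}\}$, and let $J^\perp$ be the component of $J^\theta$ orthogonal to $L$. In case (b) let $\mathcal V$ consist of all constant unit fields on $H$ with zero time component, and put $J^\perp=0$, $\rho_1=0$. In both cases set
\[
\varpi=\int_{\{\rho\le\theta\}}(\rho^2+\rho_1)d\nu,
\]
which tends to $0$ with $\theta$.

A \emph{move} is a composition $\Psi$ of flows $\Theta^V_{\ell_j}$ with $V\in\mathcal V$ and $\ell_j\ge0$. Its \emph{length} is $|\Psi|=\sum\ell_j$. Its inverse is a move of the same length. If $|\Psi|\le1$, then both the supremum and the Lipschitz constant of $\Psi-\mathrm{id}$ are at most $C|\Psi|$.

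For the lemma, let $u\ge0$ be Lipschitz and $h$ bounded and Lipschitz on $E$. Let $O$ be open, let $K$ be relatively closed in $O$ with $u=0$ on $K$, and let $0<\kappa\le1$. Assume that $\G u+h\le0$ in $O\setminus K$, and that
\begin{equation}\label{hyp}
h(y)+\int u(y+\gamma(y,\zeta))\nu(d\zeta)\le0,\qquad\liminf_{\ell\downarrow0}\frac{u(\Theta_\ell^V\by)}{\ell}\le\kappa\qquad(y\in K,\ V\in\mathcal V).
\end{equation}
Put
\[
\mathcal I(y,\tau)=\EE^y\Big[u(Y_\tau)+\int_0^\tau h(Y_r)dr\Big]-u(y).
\]
By \eqref{basic}, $\mathcal I(y,\tau)\le C\sqrt r$ for $\tau\le r\le1$ and $y$ within distance $1$ of $\BB$.

Fix $T_0\in\RR$, $t\in(0,1]$, $c>0$ and a bounded Lipschitz function $k\ge0$. On the strip $T_0-t\le s\le T_0$ define
\begin{equation}\label{v}
v(y)=\sup_{\tau\le T_0-s}\EE^y\Big[u(Y_\tau)+\int_0^\tau(h-c-k)(Y_r)dr\Big],\qquad M=\sup(v-u).
\end{equation}
Assume that $0<M<\infty$ and that, for some $a\in(0,1]$,
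\begin{equation}\label{inside}
(v-u)(y')\ge M/2\quad\Longrightarrow\quad y'\in\BB\ \text{ and }\ \{y:\dd(y,y')<a,\ s<T_0\}\subset O .
\end{equation}
Fix an integer $n\ge1$. Constants $C,\delta$ may depend on $n$, $\BB$, the coefficients, $\nu$, $\sup|h|$ and the Lipschitz constants of $u,h$. Constants $C_\theta$ may also depend on $\theta$.

\begin{lemma}\label{key}
There are $\delta>0$ and $C_\theta\ge1$ with the following property. Let
\[
0<\eps\le\delta\min(M,c,a),\qquad c\eps\le1,\qquad0<t_0<t_1\le\min(\eps^2,C_\theta^{-2}),
\]
and put $e_0=(t_1/\eps^2)^n+\sqrt\varpi$. If
\begin{equation}\label{small}
e_1:=\frac{e_0}{\eps}+C_\theta\Big(\frac\kappa{\sqrt{t_0}}+\sqrt{t_1}\Big)\le\delta c,
\end{equation}
then there is a point $y_0$ within distance $1$ of $\BB$, with time $s_0<T_0-t_1$, such that
\[
\mathcal I(y_0,t_0)\ge ct_1/8 .
\]
\end{lemma}

\dproof
Throughout, $\delta$ is taken small compared with the constants $C$.

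\emph{Step 1: almost maximal points lie in $K$.}
Consider pairs $\by,\by'\in H$ with the same time coordinate in $[T_0-t,T_0]$. For a move with $|\Psi|\le\eps$ put
\[
F_\Psi(\by,\by')=v(y')-u(y)-\eps^{-1}\|\Psi\by-\by'\|^2 .
\]
Since $u$ is Lipschitz,
\[
F_\Psi\le(v-u)(y')+C(\|\Psi\by-\by'\|+\eps)-\eps^{-1}\|\Psi\by-\by'\|^2 .
\]
Hence $\overline M:=\sup F_{\rm id}$ lies in $[M,M+C\eps]$. Moreover, $F_\Psi(\by,\by')\ge M-\eps$ implies
\begin{equation}\label{near}
\|\Psi\by-\by'\|+\|\by-\by'\|\le C\eps,\qquad(v-u)(y')\ge M/2 .
\end{equation}
In that case $y'\in\BB$, so $M/2\le C\sqrt{T_0-s}$ and $T_0-s>\eps^2$. By \eqref{inside}, all points within distance $\eps$ of $y$ and with time less than $T_0$ lie in $O$.

We use the Borwein-Preiss principle in the following form \cite[Theorem 1.4.2]{CLSW}. Let $F$ be continuous and bounded above on a closed subset of a Hilbert space, and let $\eta>0$. Then there are $z_0,\bar z$ with $\|z_0-\bar z\|\le1$ and $F(z_0)>\sup F-\eta$, such that $z_0$ maximises $F-\eta\|\cdot-\bar z\|^2$.

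Suppose that $F_\Psi(\by,\by')\ge M-\eps$ and that $(\by,\by')$ maximises such a perturbation of $F_\Psi$, with $\eta\le\eps$. We claim that $y\in K$. If not, start $\bY,\bY'$ from $\by,\by'$ with the same noises. Choose $H_0$ to contain all points involved, including the components of $\bar z$. Let $\sigma>0$ be the first time at which $Y\notin O\setminus K$ or $v(Y')=u(Y')$. By (OS) and the hypothesis on $u$, as $r\downarrow0$,
\[
\EE v(Y'_{r\wedge\sigma})\ge v(y')+(c-h(y'))r+o(r),\qquad\EE u(Y_{r\wedge\sigma})\le u(y)-h(y)r+o(r).
\]
By Lemma \ref{commute} and \eqref{near}, the mean of $\eps^{-1}\|\Psi\bY-\bY'\|^2$ increases by at most $C\eps r$. By \eqref{lift} and \eqref{basic}, the mean of the perturbation increases by at most $C\eta r$. So the mean of the perturbed function increases by at least $(c-C\eps)r+o(r)>0$. This contradicts maximality.

\emph{Step 2: a move gains at most $\kappa$ per unit length.}
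We show that
\begin{equation}\label{moves}
F_\Psi(\by,\by')\le\overline M+\kappa|\Psi|\quad\text{for all pairs and all moves with }|\Psi|\le\eps .
\end{equation}
We use induction on the number of flows. Suppose \eqref{moves} holds for $\Psi$ but fails for $\Psi\Theta^V_{\ell_1}$. Then for some $\kappa'>\kappa$ the function
\[
(\ell,\by,\by')\mapsto F_{\Psi\Theta_\ell^V}(\by,\by')-\kappa'\ell,\qquad0\le\ell\le\ell_1,
\]
has supremum greater than $\overline M+\kappa|\Psi|$. Apply the variational principle with a small $\eta$. At the resulting point the function still exceeds $\overline M+\kappa|\Psi|$. Thus $\ell>0$, and $y\in K$ by Step 1.

Replace this point by $(\ell-\ell',\Theta^V_{\ell'}\by,\by')$. The vector $\Psi\Theta^V_\ell\by$ does not change. So the perturbed function increases by at least
\[
\kappa'\ell'-u(\Theta^V_{\ell'}\by)-C\eta\ell' .
\]
If $C\eta<\kappa'-\kappa$, then \eqref{hyp} makes this positive for some small $\ell'$. This contradiction proves \eqref{moves}.

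\emph{Step 3: the starting point.}
Apply the variational principle to $F_{\rm id}$ with $\eta=\min(\kappa^2\eps,\kappa\sqrt{t_0})$. We obtain $\by_0,\by_0'$ with $F_{\rm id}(\by_0,\by_0')>\overline M-\eta$ and $y_0\in K$. Put $p=2(\by_0-\by_0')/\eps$. Then $\|p\|\le C$, and \eqref{moves} gives
\begin{equation}\label{p}
\<p,\Psi\by_0-\by_0\>+\eps^{-1}\|\Psi\by_0-\by_0\|^2\ge-\kappa|\Psi|-\kappa^2\eps\qquad(|\Psi|\le\eps).
\end{equation}
Start $\bY,\bY^\theta$ at $\by_0$ and $\bY'$ at $\by_0'$. Lemma \ref{undo} provides random moves $\Psi_r$, the points $\bZ_r=\Psi_r\bY_r^\theta$ and an error process $R_r$. Since $\EE|J^\perp|_r^*+\EE|J^\perp|_r^{*2}\le C\varpi r$, it gives
\begin{equation}\label{R}
\EE R_r^*\le Ce_1r,\qquad t_0\le r\le t_1 .
\end{equation}
Let $\Gamma_r$ be the event that $\|\bY_q^\theta-\by_0\|+|\Psi_q|\le\eps/2$ for all $q\le r$. Then
\begin{equation}\label{tail}
P(\Gamma_r^c)\le C(r/\eps^2)^{2n+1}+C\varpi r/\eps^2\le Ce_0^2r/\eps^2,\qquad r\le t_1 .
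\end{equation}
To see this, stop $\bY^\theta$ on leaving the unit ball about $\by_0$. The drift and $I$ are then bounded by $C\sqrt r$, because $C_\theta\sqrt{t_1}\le1$. They matter only if $r\ge\eps^2/C$, in which case the bound is trivial. Apply the Burkholder-Davis-Gundy inequality to $B$ and the Brownian integrals, and Doob's inequality to $J^\theta$.

Put
\[
h_\theta(y)=h(y)+\int_{\{\rho>\theta\}}u(y+\gamma(y,\zeta))\nu(d\zeta).
\]
This function is $C_\theta$-Lipschitz, and $-C\le h_\theta(y_0)\le0$ by \eqref{hyp}. We have $P(\vartheta\le r)\le C_\theta r$. Given $\vartheta\le r$, the displacements before $\vartheta$ and between $\vartheta$ and $r$ have mean at most $C_\theta\sqrt r$, by \eqref{basic} and the strong Markov property. Since $u$ is Lipschitz and $u(y_0)=0$,
\begin{equation}\label{big}
\EE[u(Y)_r^*;\vartheta\le r]\le(h_\theta-h)(y_0)\,r+C_\theta r^{3/2},\qquad\EE[u(Y)_r^*;\Gamma_r^c]\le Ce_0r/\eps .
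\end{equation}
The second bound follows from \eqref{tail} and the Cauchy-Schwarz inequality.

\emph{Step 4: a lower bound along individual paths.}
We claim that
\begin{equation}\label{path}
u(Y_r^\theta)+h_\theta(y_0)r\ge cr/2-CR_r\quad\text{on }\Gamma_r,\text{ for all }r\in[t_0,t_1].
\end{equation}
Fix such an $r$. Let $\tau'$ be the first time at which $v(Y')=u(Y')$, and put
\[
G_q=v(Y_q')-\eps^{-1}\|\bY_q-\bY_q'\|^2-\overline M,\qquad\widehat G=G_{r\wedge\tau'}+(c-h(y_0))(r-r\wedge\tau').
\]
We have $G_0\ge-\eta$. Using (OS), Lemma \ref{commute} with $\Psi=\mathrm{id}$, and $\sqrt r\le\eps$, we get
\[
\EE\widehat G\ge(c-h(y_0)-C\eps)r-\eta .
\]
On $\{\tau'\ge r\}$ we have $\widehat G=G_r\le u(Y_r)$, by the definition of $\overline M$. On $\{\tau'<r\}$, the equality $v(Y'_{\tau'})=u(Y'_{\tau'})$ and the bound $cr\le\eps$ give
\[
\widehat G\le u(Y_{\tau'})+C\eps-M\le u(Y_{\tau'})-M/2 .
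\]
The right side is negative on $\Gamma_r\cap\{\vartheta>r\}$. Put $\Omega_r=\Gamma_r\cap\{\vartheta>r,\ \tau'\ge r\}$. By \eqref{big},
\begin{equation}\label{mean}
\EE[G_r;\Omega_r]\ge(c-h_\theta(y_0)-C\eps-Ce_1)r .
\end{equation}

Now take two outcomes, $\omega\in\Gamma_r$ and $\omega'\in\Omega_r$. The move $\Psi=\Psi_r(\omega')^{-1}\Psi_r(\omega)$ has length at most $\eps$. Put
\[
w=\Psi\bY_r^\theta(\omega)-\bY_r(\omega'),\qquad w_0=\bZ_r(\omega)-\bZ_r(\omega'),\qquad p_r=2(\bY_r-\bY_r')/\eps .
\]
Then $w=\Psi_r(\omega')^{-1}\bZ_r(\omega)-\Psi_r(\omega')^{-1}\bZ_r(\omega')$, so $\|w-w_0\|\le C|\Psi_r(\omega')|\,\|w_0\|$. Apply \eqref{moves} to the pair $(\bY^\theta_r(\omega),\bY_r'(\omega'))$, and then use Young's inequality and Lemma \ref{undo}:
\begin{align*}
G_r(\omega')&\le u(Y_r^\theta(\omega))+\kappa|\Psi|+\<p_r(\omega'),w\>+\eps^{-1}\|w\|^2\\
&\le u(Y_r^\theta(\omega))+\kappa|\Psi|+\<p,w_0\>+C\eps^{-1}\|w_0\|^2+C\eps\big(|\Psi_r|^2+\|p_r-p\|^2\big)(\omega')\\
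&\le u(Y_r^\theta(\omega))+CR_r(\omega)+CR_r(\omega')+C\eps\big(|\Psi_r|^2+\|p_r-p\|^2\big)(\omega').
\end{align*}
All terms in the last line are nonnegative. Integrate over $\omega'\in\Omega_r$. By \eqref{basic} and the bound on $|\Psi_r|$, the last term contributes at most $C\eps r$. Together with \eqref{R} and \eqref{mean}, this proves \eqref{path}.

\emph{Step 5: the process stays out of $K$.}
Let $\Gamma$ be the part of $\Gamma_{t_1}$ on which the right side of \eqref{path} is positive for all $r\in[t_0,t_1]$. We show that $P(\Gamma)\ge1/2$.

First, $e_0\le\delta c\eps\le\delta$, so $P(\Gamma_{t_1}^c)\le C\delta^2$. Next, recall that $R=R^0+C(|J^\perp|+|J^\perp|^2/\eps)$ with $R^0$ increasing. Markov's inequality at the times $2^{-j}t_1\ge t_0$ gives
\[
P\big(CR_r^0\ge cr/4\text{ for some }r\in[t_0,t_1]\big)\le\frac{CC_\theta}{c}\Big(\frac\kappa{\sqrt{t_0}}+\sqrt{t_1}\Big)\le C\delta .
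\]
Finally, $|J_r^\perp|\le\Sigma_r+\varpi r$, where $\Sigma_r=\int_0^r\int_{\{\rho\le\theta\}}\rho_1\,dN$. The process $\Sigma_r/r$ is a nonnegative reverse martingale with mean at most $\varpi$. So outside an event of probability at most $\sqrt\varpi\le\delta$, we have $|J_r^\perp|\le2\sqrt\varpi\,r\le2\delta c\eps r$ for all $r$. The part of $R_r$ involving $J^\perp$ is then at most $C\delta cr$. Hence $P(\Gamma)\ge1/2$.

Put $\sigma=t_1\wedge\inf\{r\ge t_0:Y_r^\theta\notin O\setminus K\}$. On $\Gamma$ the process $Y^\theta$ stays in $O$. Also $u(Y_r^\theta)>0$ there for $r\in[t_0,t_1]$, because $h_\theta(y_0)\le0$. Thus $\sigma=t_1$ on $\Gamma$. Use \eqref{path} on $\Gamma_{t_1}$, and $u\ge0$, $h_\theta(y_0)\ge-C$ on its complement. By \eqref{R} and \eqref{tail},
\begin{equation}\label{atsigma}
\EE[u(Y_\sigma^\theta)+h_\theta(y_0)\sigma]\ge ct_1/4-Ce_1t_1 .
\end{equation}

It remains to restore the large jumps. Let $\tau=\sigma\wedge\vartheta$. By the compensation formula,
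\[
\mathcal I(y_0,\tau)=\EE[u(Y_\sigma^\theta);\sigma<\vartheta]+\EE\int_0^\tau h_\theta(Y_r)dr\ge\EE[u(Y_\sigma^\theta)+h_\theta(y_0)\sigma]-C_\theta t_1^{3/2}.
\]
Here we used the independence of $\vartheta$ and $Y^\theta$, the Lipschitz bound for $h_\theta$, and $h_\theta(y_0)\tau\ge h_\theta(y_0)\sigma$. Replacing $\tau$ by $\tau\vee t_0$ matters only on $\{\vartheta<t_0\}$, and changes $\mathcal I$ by at most $C_\theta t_0^{3/2}$, as in \eqref{big}. On $[t_0,\tau\vee t_0)$ the process $Y$ is in $O\setminus K$, where $\G u+h\le0$. With \eqref{atsigma}, this gives
\[
\mathcal I(y_0,t_0)\ge\mathcal I(y_0,\tau\vee t_0)\ge ct_1/4-Ce_1t_1\ge ct_1/8 .
\]
\fproof

\noindent Proof of Theorem \ref{main}.\quad
(A) We first prove that $\G u+h\le0$ in $S$, which is equivalent to $\G\phi+f\le0$ in $S$. Let
\[
U_j=\{y:\|y\|<j,\ \dd(y,E\setminus S)>1/j\}.
\]
By quasi-left-continuity, $\tau_{U_j}\uparrow\tau_S$ and $Y_{t\wedge\tau_{U_j}}\to Y_{t\wedge\tau_S}$. By dominated convergence it is enough to treat one set $U=U_j$. Put $a=1/(4j)$, and write $U^b$ for the open $b$-neighbourhood of $U$. Then $O=U^{3a}\subset S$.

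We may assume that $u$ is Lipschitz with bounded support and that $h$ is bounded and Lipschitz. Indeed, let $u_0$ be $u$ times a Lipschitz cut-off with values in $[0,1]$ that equals $1$ within distance $1$ of $O$. On $O$ put
\[
h_0(y)=h(y)+\int(u-u_0)(y+\gamma(y,\zeta))\nu(d\zeta).
\]
The integrand vanishes unless $\rho(\zeta)$ exceeds a positive constant, and its Lipschitz constant is at most $C(1+\rho)^2$. So $h_0$ extends to a bounded Lipschitz function on $E$. By the compensation formula, $u(Y)+\int h(Y)dr$ and $u_0(Y)+\int h_0(Y)dr$ differ by a martingale up to $\tau_O$. Conditions (iii) and (iv) are unchanged on $K\cap O$. Thus \eqref{hyp} holds there for every $\kappa>0$.

Suppose that $\G u+h\le0$ fails in $U$. By the Markov property there are $y=(s,x,\mu)\in U$ and $t\le1$ with $2c:=\mathcal I(y,t\wedge\tau_U)>0$. Define $v$ by \eqref{v}, with $T_0=s+t$ and $k=k_0\min(1,\dd(\cdot,U)/a)$. Then $M\ge c$ for every constant $k_0>0$.

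For large $k_0$ we have $v-u<c/2$ outside $U^{2a}$. To see this, start outside $U^{2a}$ and consider the event that, up to a small time $r$, the process avoids $U^a$ and $u(Y)$ changes by less than $c/8$. Its probability tends to $1$ as $r\downarrow0$. The convergence is uniform in the starting point $y'$, because $\EE\|\bY-\by'\|_r^{*2}\le Cr(1+\|y'\|^2)$ while $U$ and the support of $u$ are bounded. On this event the gain in \eqref{v} is at most $c/8+Cr$ if $\tau\le r$, and at most $C-k_0r$ if $\tau>r$. Off the event it is at most $C$. So we choose $r$ small and then $k_0$ large. Now \eqref{inside} holds for any ball $\BB\supset O$.

Fix an $\eps$ allowed by Lemma \ref{key}, with $n=1$. Choose $\theta$, and then $t_1$, so small that $e_0/\eps+C_\theta\sqrt{t_1}\le\delta c/2$. For any $t_0<t_1$ we can then take $\kappa$ so small that \eqref{small} holds. The lemma gives $ct_1/8\le C\sqrt{t_0}$, which is false for small $t_0$. Hence $\G\phi+f\le0$ in $S$.

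For $\tau\in\mathcal T$, optional stopping gives
\begin{equation}\label{os}
\phi(y)\ge\EE^y\Big[\phi(Y_{\tau\wedge j})+\int_0^{\tau\wedge j}f(Y_r)dr\Big].
\end{equation}
The negative parts of the integrands are uniformly integrable, since $\phi\ge g$. By Fatou's lemma and (i), $\phi(y)\ge\mathcal J^\tau(y)$.

(B) By (v), equality holds in \eqref{os} for $\tau=\tau_\D$. By (i), $\phi(Y_{\tau_\D\wedge j})\to g(Y_{\tau_\D})\mathbf 1_{\tau_\D<\infty}$. Using (vi), and monotone convergence for $f^+$ and $f^-$, we get $\phi=\mathcal J^{\tau_\D}\le\Phi$. With (A) this proves (B).

(C) Condition (ii) follows by optional stopping. Let $y\in K$, so that $u(y)=0$. Put $\tau=r\wedge\vartheta\wedge\tau_S$. Since $u\ge0$, the compensation formula gives
\[
0\ge\mathcal I(y,\tau)\ge\EE\int_0^\tau h_\theta(Y_q)dq .
\]
Divide by $r$, let $r\downarrow0$ and then let $\theta\downarrow0$. This proves (iii).

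Next let $e\in\RR^m$ and $\mathbf e=\sum_ie_iV_i(\by)$. We show that $u(\by+\ell\mathbf e)=o(\ell)$ as $\ell\downarrow0$. Otherwise $u(\by+\ell_j\mathbf e)\ge b\ell_j$ for some $b>0$ and $\ell_j\downarrow0$. Put $r_j=(\ell_j/\Lambda)^2$, where $\Lambda$ is a large constant.

The small jumps have variance at most $Cr\int_{\{\rho\le\theta\}}\rho^2d\nu$, and $P(\vartheta\le r)\to0$. Hence $J_r/\sqrt r\to0$ in probability. So \eqref{lift} shows that, with probability tending to $1$,
\[
\tau_S>r_j\quad\text{and}\quad\Big\|\bY_{r_j}-\by-\sum_iV_i(\by)B_i(r_j)\Big\|\le C\sqrt{r_j},
\]
with $C$ independent of $\Lambda$. The event $\{|B(r_j)-\ell_je|\le\sqrt{r_j}\}$ has a positive probability that does not depend on $j$. On the intersection of these events, $u(Y_{r_j})\ge(b\Lambda-C)\sqrt{r_j}$. For large $\Lambda$ this contradicts $\EE u(Y_{r_j\wedge\tau_S})\le Cr_j$, which follows from $\G u+h\le0$.

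Finally, $\Theta^i_\ell\by=\by+\ell V_i(\by)+O(\ell^2)$ and $u$ is locally Lipschitz. This gives the claim for $i\le m$. Under the condition on $L$, every vector of $L$ has the form $\mathbf e$, which gives the claim for $i>m$.
\fproof

\noindent Proof of Corollary \ref{cor}.\quad
Conditions (ii) and (vi) follow from (v) and the finite horizon, so uniqueness follows from (B). For existence, note that
\[
(\Phi-g)(y)=\sup_{\tau\le(T-s)^+}\EE^y\int_0^\tau h(Y_r)dr .
\]
Since $h$ is Lipschitz and $\bY$ is Lipschitz in mean square in its starting point, $\Phi\in\CC$. Condition (i) is clear. By (OS) with $w=0$, we have $\G\Phi+f\le0$ in $S$, with equality in $\D$. Now apply (C).
\fproof

\noindent Proof of Theorem \ref{error}.\quad
We may assume $\kappa>0$. Take $\BB=E$, $O=S$, $a=1$, $k=0$ and $\theta=0$, so that $\varpi=0$. Put
\[
Q=\sup\big\{t^{-1/2}\mathcal I(y,\tau):\ 0<t\le1,\ s+t\le T,\ \tau\le t\big\}.
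\]
Then $Q\le C$. Suppose $Q>0$, and choose $y,t,\tau$ with $\mathcal I(y,\tau)\ge Q\sqrt t/2$. In \eqref{v} take $T_0=s+t$ and $c=Q/(4\sqrt t)$. Then $Q\sqrt t/4\le M\le Q\sqrt t$. Set
\[
\eps=\delta_1Q\sqrt t,\qquad t_1=\delta_2Q^{2/n}\eps^2,\qquad t_0=\frac{t_1^2}{64^2\,t},
\]
where $\delta_1$, and then $\delta_2$, are small constants. We have
\[
e_0/\eps=4\delta_2^nc/\delta_1,\qquad\sqrt{t_1}\le C\sqrt{\delta_2}\,c .
\]
So the constants can be chosen such that $\eps,t_0,t_1$ are allowed in Lemma \ref{key} and $e_0/\eps+C_\theta\sqrt{t_1}\le\delta c/2$.

The conclusion of the lemma is false, because the definition of $Q$ gives
\[
\mathcal I(y_0,t_0)\le Q\sqrt{t_0}=ct_1/16 .
\]
Therefore \eqref{small} fails, and $C_\theta\kappa>\delta c\sqrt{t_0}/2$. Since $c\sqrt{t_0}=\delta_1^2\delta_2Q^{3+2/n}/256$, we get
\[
Q\le C\kappa^{1/(3+2/n)} .
\]
Choose $n$ with $1/(3+2/n)\ge\lambda$. For $\tau\le T-s$, split time into intervals of length at most $1$ and use the Markov property. This gives
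\[
\mathcal J^\tau(y)\le\phi(y)+\mathcal I(y,\tau)\le\phi(y)+(1+T-s)Q .
\]
The identity $\phi=\mathcal J^{\tau_\D}$ under (v) is proved as in (B).
\fproof

\section{Applications}
We first solve a problem to which the $C^1$ verification theorem does not apply. We then bound from below the cost of an inexact smooth fit.

\subsection{Quitting a project whose profit depends on the mean and the variance}
Take $d=1$, $m=2$, $m_0=1$, $S=E$ and the dynamics of \cite[Section 4.2]{AO},
\[
dX(t)=\sigma_1dB_1(t)+\sigma_2dB_2(t)+\int\gamma_0(\zeta)\widetilde N(dt,d\zeta),\qquad\sigma_1\ne0,\quad\gamma_0\in L^2(\nu).
\]
Conditions (A1) and (A2) hold with $L=\RR$. The mean $z$ and the variance $w$ of $\mu$ evolve as
\[
z_t=z+\sigma_1B_1(t),\qquad w_t=w+\sigma_*^2t,\qquad\sigma_*^2=\sigma_2^2+\int\gamma_0^2d\nu .
\]
Fix a discount rate $q>0$. Put $\lambda_0=\sqrt{2q}/|\sigma_1|$ and $z^*=-1/\lambda_0$, and define
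\[
F(z)=\Big(\frac zq+\frac{e^{-\lambda_0(z-z^*)}}{\lambda_0q}\Big)\mathbf 1_{z>z^*}.
\]
Then $F(z^*)=F'(z^*)=0$. For $z>z^*$ we have $F>0$ and $\frac12\sigma_1^2F''-qF=-z$.

Fix $w^*>0$ and let $\psi(w)=\tanh(w-w^*)$. Take $g=0$ and
\[
f(y)=e^{-qs}\big(z\,\psi(w)^+-\sigma_*^2F(z)\psi'(w)\big).
\]
The revenue is switched on when the variance exceeds $w^*$. The second term is a running cost, chosen so that the solution is explicit.

\begin{theorem}
The value function is $\Phi(y)=e^{-qs}F(z)\psi(w)^+$. It is optimal to stop at the first $t\ge0$ for which $z_t\le z^*$ or $w_t\le w^*$.
\end{theorem}
\dproof
Let $\phi$ be the stated function and take $\chi=0$. Both $z$ and $\sqrt w$ are Lipschitz in $\mu$, so $f,\phi\in\CC$. We have $\D=\{z>z^*,\ w>w^*\}$. It\^o's formula for $(z_t,w_t)$ gives (v), and hence (ii).

On $K$ we have $f\le0$. The integral in (iii) vanishes because $\phi$ does not depend on $x$. So (iii) holds. The flow $\Theta^1$ translates $\mu$, which changes $z$ but not $w$. Thus \eqref{fit} for $i=1$ follows from $F'(z^*)=0$. The other flows do not change $\phi$. Conditions (i) and (vi) follow from $0\le\phi(Y_t)\le Ce^{-qt}(1+|z_t|)$. Theorem \ref{main} now applies.
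\fproof

This value function has a corner at every point with $w=w^*$ and $z>z^*$.

\subsection{The cost of an inexact smooth fit}
\begin{theorem}
The bound of Theorem \ref{error} is false for every $\lambda>1/2$, even when (v) holds.
\end{theorem}
\dproof
Let $dX=dB_1$, $g=\chi=0$ and $S=\{s<T\}$. For small $\ell>0$ let $f(y)=\mathrm{dist}(x,\ell\mathbb Z)$. Put
\[
\D=\{s<T,\ x\notin\ell\mathbb Z\},\qquad\phi(y)=\EE^y\int_0^{\tau_\D}f(Y_t)dt .
\]
Conditions (i)--(iii) and (v) hold. Between consecutive lattice points, $\phi_s+\frac12\phi_{xx}=-f$ and $-\ell/2\le\phi_s\le0$. Also $\phi$ vanishes at both ends. Hence $|\phi_{xx}|\le\ell$, $|\phi_x|\le\ell^2$ and $\phi\le\ell^3$.

So we may take $\kappa=\ell^2$, and the bounds on which $C_\lambda$ depends are uniform in $\ell$. For $T-s=1$, waiting until $T$ pays $(\frac14+o(1))\ell$. Therefore $\Phi-\phi\ge\sqrt\kappa/5$ for small $\ell$.
\fproof

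\section{Appendix: Two estimates for moves}
In case (a), condition \eqref{taylor} gives an expansion of each $V\in\mathcal V$. For $\eta=(0,\eta_x,\eta_\xi)\in H$,
\begin{equation}\label{DV}
V(\by+\eta)=V(\by)+DV(\by)\eta+\mathsf r,\qquad|\mathsf r_x|\le C\|\eta\|^2,\quad|\mathsf r_\xi|\le C(|\eta_\xi|^2+\|\eta\|^2).
\end{equation}
The last bound is pointwise on $\widetilde\Omega$. The operator $DV(\by)$ has norm at most $C$. If $\by\in H_0$, it is built from $\mathcal A$-measurable multipliers and kernels, so it commutes with $\Pi$. All starting points below lie within distance $1$ of $\BB$.

\begin{lemma}\label{commute}
Let $\Psi$ be a move of length $\ell\le1$, let $\by,\by',\Psi\by\in H_0$, and put $\Delta=\Psi\by-\by'$. For every stopping time $\sigma\le r\le1$,
\[
\EE\|\Psi\bY_\sigma-\bY_\sigma'\|^2\le\|\Delta\|^2+Cr(\|\Delta\|^2+\ell^2).
\]
\end{lemma}
\dproof
Write $\Psi\bY_\sigma-\bY_\sigma'=\Delta+e+e'$, where
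\[
e=(\Psi\bY_\sigma-\Psi\by)-(\bY_\sigma-\by),\qquad e'=(\bY_\sigma-\by)-(\bY'_\sigma-\by').
\]
By \eqref{lift} and \eqref{basic},
\[
\EE\|e'\|^2\le Cr\|\by-\by'\|^2,\qquad\|\Pi\EE e'\|\le Cr\|\by-\by'\|,\qquad\EE\|e\|^2\le Cr\ell^2 .
\]
Also $\|\by-\by'\|\le\|\Delta\|+C\ell$ and $\Delta\in H_0$. So it suffices to prove $\|\Pi\EE e\|\le Cr\ell$. In case (b), $e=0$.

In case (a), let $\eta=\bY_\sigma-\by-\int_0^\sigma A(\bY_q)dq$. Since $\Psi-\mathrm{id}$ is $C\ell$-Lipschitz, replacing $\bY_\sigma$ by $\by+\eta$ changes $\EE e$ by at most $Cr\ell$. Because $\beta$ and $\gamma$ are bounded,
\begin{equation}\label{eta}
\Pi\EE\eta=0,\qquad\EE\|\eta\|^2\le Cr,\qquad\EE\widetilde\EE[|\eta_\xi|^2\mid\mathcal A]\le Cr .
\end{equation}
Let $\Psi^b$, $0\le b\le\ell$, be the initial part of the move of length $b$. Put $\eta(b)=\Psi^b(\by+\eta)-\Psi^b\by$. If $V$ is the field in use at $b$, then
\[
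\eta'(b)=V(\Psi^b\by+\eta(b))-V(\Psi^b\by).
\]
Gronwall's inequality gives $\|\eta(b)\|\le C\|\eta\|$ and, pointwise, $|\eta_\xi(b)|\le C(|\eta_\xi|+\|\eta\|)$. Since $\Psi^b\by\in H_0$, it follows from \eqref{DV} and \eqref{eta} that
\[
\Big\|\frac d{db}\Pi\EE\eta(b)\Big\|\le C\|\Pi\EE\eta(b)\|+Cr .
\]
As $\Pi\EE\eta(0)=0$, we obtain $\|\Pi\EE(\eta(\ell)-\eta)\|\le Cr\ell$.
\fproof

\begin{lemma}\label{undo}
Let $0<\eps,\kappa\le1$. Let $\by_0,p\in H_0$ satisfy $\|p\|\le C$ and \eqref{p}, and start $\bY^\theta$ at $\by_0$. There are random moves $\Psi_r$, deterministic $\mathbf z_r\in H$ and $\pi_r\in\RR$, and an increasing process $R^0$ with the following properties for $r\le\eps^2$. On $\{|\Psi_r|\le1\}$, the point $\bZ_r=\Psi_r\bY_r^\theta$ satisfies
\[
\kappa|\Psi_r|+\eps^{-1}\|\bZ_r-\mathbf z_r\|^2+|\<p,\bZ_r\>-\pi_r|\le R_r:=R_r^0+C\big(|J_r^\perp|+\eps^{-1}|J_r^\perp|^2\big).
\]
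Moreover $\EE R_r^0\le C_\theta(\kappa\sqrt r+r^{3/2})$. The length $|\Psi_r|$ is at most $C(|B(r)|+|J_r^\theta|)$ in case (a), and at most $\|\bY_r^\theta-\by_0\|$ in case (b).
\end{lemma}
\dproof
In case (b), let $\Psi_r$ translate $\bY_r^\theta$ to $\mathbf z_r=\by_0+(r,0,0)$. Take $\pi_r=\<p,\mathbf z_r\>$ and $R_r^0=\kappa\|\bY^\theta-\by_0\|_r^*$. From now on we treat case (a).

\emph{Step 1: $p$ is almost orthogonal to the fields and their brackets.}
In this step fields and derivatives are evaluated at $\by_0$. Taking $\Psi=\Theta^V_{\kappa\eps}$ in \eqref{p}, for both signs of $V$, gives $|\<p,V\>|\le C\kappa$.

A move of length $\ell$ displaces $\xi$ by at most $C\ell$ pointwise. So the remainder in \eqref{DV} is $O(\ell^2)$ in $H$ along the move. Integrating \eqref{DV} along four consecutive flows gives
\[
\Theta^{-V'}_\ell\Theta^{-V}_\ell\Theta^{V'}_\ell\Theta^V_\ell\by_0=\by_0+\ell^2(DV'\,V-DV\,V')+O(\ell^3).
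\]
Insert this in \eqref{p} with $\ell=\min(\sqrt\kappa,\eps/4)$, and then exchange $V$ and $V'$. We get
\[
|\<p,DV'\,V-DV\,V'\>|\le Cb,\qquad b:=\sqrt\kappa+\kappa/\eps .
\]
Note that $b\sqrt r\le2(\kappa+r)$ for $r\le\eps^2$. Let $\mathsf a$ be the symmetric part of the matrix $(\<p,DV_i\,V_j\>)_{i,j\le m}$. Since the fields spanning $L$ are constant,
\begin{equation}\label{orth}
|\<p,DV_i\,V_j\>-\mathsf a_{ij}|\le Cb,\qquad|\<p,DV_i\,z\>|\le Cb|z|\quad(z\in L).
\end{equation}
Also $\<p,DV_i\,I_r\>=0$, because $DV_i$ commutes with $\Pi$.

\emph{Step 2: the move.}
Write $\bY_r^\theta=\by_0+\bA_r+\bW_r+J_r^\theta+I_r$, where $\bA$ is the drift integral and $\bW$ is the sum of the Brownian integrals. Let $\bW^0$ and $I^0$ be $\bW$ and $I$ with coefficients frozen at $\by_0$. Then $\bW_r^0=\sum_iV_i(\by_0)B_i(r)$, and $I^0_r$ does not depend on $\omega$.

The move $\Psi_r$ first translates by $-(J_r^\theta-J_r^\perp)\in L$. It then applies $\Theta^i_{-B_i(r)}$ for $i=1,\dots,m$. During this second stage let $\mathbf c\in\RR^m$ record the signed flow times used so far, so that $\mathbf c$ runs from $0$ to $-B(r)$. On $\{|\Psi_r|\le1\}$, the Lipschitz property of the fields shows that the current point is
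\begin{equation}\label{w}
\mathbf w(\mathbf c)=\by_0+\bW_r+J_r^\perp+I_r+\sum_j\mathbf c_jV_j(\by_0)+O(\Xi_r),
\end{equation}
where
\[
\Xi_r=\|\bA\|_r^*+\|\bW-\bW^0\|_r^*+\|I-I^0\|_r^*+|B|_r^*\big(|B|_r^*+\|\bW\|_r^*+\|I\|_r^*+|J^\theta|_r^*\big).
\]
Since $N$ is independent of $B$ and $|\gamma|\le\rho$,
\begin{equation}\label{condB}
\EE\big[\,|J^\theta|_r^{*2}+|J^\perp|_r^*\ \big|\ B\big]\le Cr .
\end{equation}
With \eqref{basic} and the Burkholder-Davis-Gundy inequality, this gives $\EE\Xi_r^2\le C_\theta r^2$. Put $\mathbf z_r=\by_0+I_r^0$. Taking $\mathbf c=-B(r)$ in \eqref{w}, we find
\begin{equation}\label{first}
\|\bZ_r-\mathbf z_r\|\le|J_r^\perp|+C\Xi_r,\qquad\eps^{-1}\EE\Xi_r^2\le C_\theta r^{3/2}.
\end{equation}

\emph{Step 3: the component along $p$.}
Put $\mathcal N(\eta)=\|\eta\|^2+\widetilde\EE[|p_\xi||\eta_\xi|^2]$. The remainder in \eqref{DV} satisfies $|\<p,\mathsf r\>|\le C\mathcal N(\eta)$. Also $\mathcal N(\eta+\eta')\le2\mathcal N(\eta)+2\mathcal N(\eta')$. Define the increasing process
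\[
\mathcal E_r=\kappa+b(|B|_r^*+|J^\theta|_r^*)+\Xi_r+\mathcal N(\bW)_r^*+\mathcal N(I)_r^*+|J^\theta|_r^{*2}+|J^\perp|_r^* .
\]
The conditional isometry gives $\mathcal N(I)_r^*\le Cr$. The inequalities of Minkowski and Burkholder-Davis-Gundy give $\|\mathcal N(\bW)_r^*\|_{L^2(\Omega)}\le Cr$. Using \eqref{condB} for the jump terms, we obtain
\begin{equation}\label{E}
\EE\big[(\sqrt r+|B|_r^*)\,\mathcal E_r\big]\le C_\theta(\kappa\sqrt r+r^{3/2}).
\end{equation}

Let $k_i(\by)=\<p,V_i(\by)\>$. Remove $\bA_r$, or the $O(\Xi_r)$ term in \eqref{w}, by the Lipschitz property of $k_i$. Expand the rest by \eqref{DV}, and use Step 1. This gives
\[
k_i(\bY_r^\theta)=(\mathsf aB(r))_i+O(\mathcal E_r),\qquad k_i(\mathbf w(\mathbf c))=(\mathsf a(B(r)+\mathbf c))_i+O(\mathcal E_r).
\]
The first formula holds on all of $\Omega$, and the second on $\{|\Psi_r|\le1\}$. Since $\<p,I_r\>=0$,
\[
\<p,\bZ_r\>=\<p,\by_0+\bA_r+J_r^\perp\>+\sum_i\int_0^rk_i(\bY_q^\theta)dB_i(q)+\sum_i\int k_i(\mathbf w(\mathbf c))d\mathbf c_i .
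\]

The matrix $\mathsf a$ is symmetric. So the stochastic integrals sum to
\[
\tfrac12B(r)^T\mathsf aB(r)-\tfrac12r\,\mathrm{tr}\,\mathsf a+\mathcal M_r,
\]
where $\EE|\mathcal M|_r^*\le C\sqrt r\,\EE\mathcal E_r$ by Davis' inequality. The line integrals sum to
\[
-\tfrac12B(r)^T\mathsf aB(r)+O(|B(r)|\mathcal E_r).
\]
The two quadratic terms cancel. With $\pi_r=\<p,\by_0+rA^\theta(\by_0)\>-\frac12r\,\mathrm{tr}\,\mathsf a$, we get
\[
|\<p,\bZ_r\>-\pi_r|\le C|J_r^\perp|+|\mathcal M|_r^*+C|B|_r^*\mathcal E_r+C_\theta r\|\bY^\theta-\by_0\|_r^* .
\]
Let $R_r^0$ be the sum of the last three terms, of $C\Xi_r^2/\eps$ and of $C\kappa(|B|_r^*+|J^\theta|_r^*)$. The lemma follows from \eqref{first} and \eqref{E}.
\fproof

\end{document}
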